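# WIDE NEURAL ODEs AS GAUSSIAN PROCESSES: A SHORT PROOF BY SAMPLING THE LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Neural Ordinary Differential Equation (Neural ODE) with Gaussian weights and a Lipschitz activation converges to a Gaussian process as its width grows. The existing proofs replace the equation by a residual network, apply the Tensor Program Master Theorem at each depth, and exchange the limits in depth and width. We give a short proof that needs none of these steps. We write the infinite-width model as an ODE in a Hilbert space, draw $n$ independent samples of its solution, and build from them an exactly Gaussian weight matrix for which they nearly solve the Neural ODE. Gronwall's inequality completes the argument. The only input from random matrix theory is the usual bound on the operator norm. The theorem is obtained for shared and independent weights, every Lipschitz activation, and arbitrary inputs. The same representation determines exactly which non-polynomial activations make the shared-weight kernel strictly positive definite on the sphere.

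## 1 INTRODUCTION

Randomly initialized neural networks of many architectures become Gaussian processes at infinite width (Neal, 1996; Lee et al., 2018; Yang, 2019). This is called the NNGP correspondence. The paper *Infinitely Deep Residual Networks: Unveiling Wide Neural ODEs as Gaussian Processes*, cited below as [IDRN], extends it to the Neural ODE (Chen et al., 2018)

$$f_\theta(x)=V\phi(h(x,T)),\qquad \frac{dh(x,t)}{dt}=W\phi(h(x,t)),\qquad h(x,0)=Ux. \tag{1}$$

Here $x\in\mathbb R^d$, $U\in\mathbb R^{n\times d}$, $W\in\mathbb R^{n\times n}$, $V\in\mathbb R^{n_{out}\times n}$, and $\phi$ acts on each coordinate.

The difficulty is that $W$ multiplies a vector that itself depends on $W$. The standard remedy is to condition on all earlier products with $W$. This requires discrete time. It also requires inverting the Gram matrix of the earlier activations, which may be singular and which degenerates as the time step shrinks.

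We instead start from the limit and construct $W$ to fit it. The construction orthogonalizes the samples of one fixed orthonormal basis, chosen without reference to $\phi$, $x$ or $t$. The Gram matrices involved therefore tend to the identity, and a density argument handles all inputs and times. Our contributions are the following:

- We construct a Gaussian matrix that acts on samples, asymptotically, as one explicit operator acts on random variables (Lemmas 4.2 and 4.3).
- We deduce the main theorem of [IDRN], its Theorem 4.5, from one Gronwall estimate (Theorem 4.4). No result about finite-depth networks is used, and the inputs need not lie on the sphere.
- As a supplement, we show that the strict positive definiteness asserted in [IDRN, Theorem 4.8] fails for odd activations, and that with shared weights this is the only exception (Theorem 4.7).

## 2 RELATED WORKS

**NNGP for Neural ODEs.** The proof in [IDRN] combines a depth limit that is uniform in the width, a Gaussian limit at each finite depth, and the Moore–Osgood argument for exchanging limits. Gao et al. (2025, Theorem 2) give a streamlined version of the same plan. The reuse of $W$ is handled by the Master Theorem of Yang (2019). Its proof is an induction based on Gaussian conditioning (Bayati & Montanari, 2011; Bolthausen, 2014) and must control the ranks of Gram matrices. Agazzi et al. (2026) prove a quantitative version for Lipschitz programs, again by induction, after a reduction to non-degenerate programs.

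**Couplings and mean-field limits.** The closest argument to ours is that of Reeves (2025). For iterations with finitely many steps, he applies Gram–Schmidt to the nonlinearities evaluated along a comparison process, couples that process to the Gaussian matrix, and concludes by Lipschitz stability. His bounds are quantitative and assume a positive definite limiting covariance. We share this strategy, and Lemma 4.2 is a form of the known fact that a Gaussian matrix can be generated along adaptively chosen orthogonal directions (see also Lu, 2021). Our change is to orthogonalize a complete fixed basis in place of the iterates, which removes both discrete time and non-degeneracy. Comparison with independent copies of the limit is the classical method for propagation of chaos (Sznitman, 1991). The limiting covariance equation is of the kind derived by Sompolinsky et al. (1988). Related systems with noise were treated through large deviations by Ben Arous & Guionnet (1995).

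**Weight matrices as operators.** Chaintron et al. (2026) and Altrock & Dereich (2026) represent infinite-width weights by isonormal Gaussian maps, for residual networks with independent layers and for finite acyclic networks respectively. Chizat et al. (2024) and Jones & Pesenti (2025) use combinatorial bases in which a random matrix has a simple asymptotic action. We claim no novelty for the operator viewpoint. What we have not seen elsewhere is the ordered basis (6) together with the resulting proof of Lemma 4.3 by density.

## 3 PRELIMINARY AND OVERVIEW OF RESULTS

Throughout, $\phi$ is $\lambda$-Lipschitz, as in [IDRN], and $\sigma_u,\sigma_v,\sigma_w>0$. All weights are independent, with

$$W_{ij}\sim\mathcal N(0,\sigma_w^2/n),\qquad V_{ij}\sim\mathcal N(0,\sigma_v^2/n),\qquad U_{ij}\sim\mathcal N(0,\sigma_u^2/d). \tag{2}$$

On $\mathbb R^n$ we use $\langle a,b\rangle_n=a^\top b/n$ and its norm $\|\cdot\|_n$. We write $|\cdot|$ for the Euclidean norm and $\|W\|$ for the operator norm.

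Equation (1) is the model with *shared* weights. The model with *independent* weights is defined, as in [IDRN, Appendices F and J.2], by taking $h(x,T)$ to be the limit of $h^L(x)$ as $L\to\infty$, where

$$h^\ell(x)=h^{\ell-1}(x)+\beta W^\ell\phi(h^{\ell-1}(x)),\qquad h^0(x)=Ux,\qquad \beta=T/L, \tag{3}$$

and the $W^\ell$ are independent copies of $W$. We will show that this limit exists in mean square.

The kernel in the theorem is specified by a recursion. For each $L$, let $z^0(x),\dots,z^L(x)$, $x\in\mathbb R^d$, be centered and jointly Gaussian. The process $z^0$ is independent of the others and has covariance $\sigma_u^2x^\top x'/d$. With $u^\ell=z^0+\beta(z^1+\dots+z^\ell)$, the remaining covariances are

$$\mathbb E\,z^\ell(x)z^k(x')=c_{\ell k}\,\sigma_w^2\,\mathbb E\,\phi(u^{\ell-1}(x))\phi(u^{k-1}(x')),\qquad 1\le \ell,k\le L, \tag{4}$$

where $c_{\ell k}=1$ for shared weights and $c_{\ell k}=\delta_{\ell k}$ for independent weights. These rules determine the joint law recursively. Set

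$$\Sigma^{L+1}(x,x')=\sigma_v^2\,\mathbb E\,\phi(u^L(x))\phi(u^L(x')). \tag{5}$$

This is the kernel of [IDRN, Theorem 4.2]. The variance factors vary between the displays of that paper; we follow its Section 4.5, which agrees with (2).

The proof rests on two facts. The first identifies the limit.

**Proposition 3.1** (Informal version of Proposition 4.1). *With shared weights, (4) is Euler's method for an equation $\dot u=A\phi(u)$, where $A$ is a bounded linear operator on a Hilbert space of random variables.*

The second connects the limit to width $n$. Let $S$ send a random variable to a vector of $n$ independent samples of it.

**Lemma 3.2** (Informal version of Lemmas 4.2 and 4.3). *There is a matrix $W$ with exactly the law (2) such that $WS\approx SA$.*

Sampling commutes with $\phi$, so $\frac{d}{dt}Su=SA\phi(u)\approx W\phi(Su)$. The hidden state is therefore close to $Su$, whose coordinates are i.i.d.

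**Theorem 3.3** (Informal version of Theorem 4.4). *As $n\to\infty$, $f_\theta$ becomes a centered Gaussian process with kernel $\Sigma^*=\lim_L\Sigma^L$.*

## 4 MAIN RESULTS

### 4.1 The Limiting Kernel $\Sigma^*$

Let $\xi=(\xi_0,\xi_1,\xi_2,\dots)$ have independent components, with $\xi_0\sim\mathcal N(0,I_d)$ and $\xi_k\sim\mathcal N(0,1)$ for $k\ge1$. Let $\mathcal H$ be the space of square-integrable functions of $\xi$, with $\langle a,b\rangle=\mathbb E\,ab$ and norm $\|\cdot\|$. The finite products of normalized Hermite polynomials in the scalar coordinates of $\xi$ form an orthonormal basis of $\mathcal H$. We order it as $e_1,e_2,\dots$ so that

$$e_k\ \text{ depends only on }\ \xi_0,\dots,\xi_{k-1}. \tag{6}$$

To do so, start from any enumeration and at step $k$ take the first unused element satisfying (6). One exists, because infinitely many elements depend on $\xi_0$ alone. Every element is eventually taken, because once eligible it can be passed over only for its finitely many predecessors.

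Define $A:\mathcal H\to\mathcal H$ by $Ae_k=\sigma_w\xi_k$ for $k\geq1$. Since these $\xi_k$ are orthonormal,

$$Aa=\sigma_w\sum_{k\ge1}\langle a,e_k\rangle\,\xi_k,\qquad \langle Aa,Ab\rangle=\sigma_w^2\langle a,b\rangle. \tag{7}$$

The variables $Aa$, $a\in\mathcal H$, are centered, jointly Gaussian, and independent of $\xi_0$. The map $a\mapsto A\phi(a)$ is $\sigma_w\lambda$-Lipschitz on $\mathcal H$. Hence there is a unique $C^1$ solution in $\mathcal H$ of

$$\frac{du(x,t)}{dt}=A\phi(u(x,t)),\qquad u(x,0)=\frac{\sigma_u}{\sqrt d}\,\xi_0^\top x. \tag{8}$$

The next result is proved in Appendix B.

**Proposition 4.1.** *The limit $\Sigma^*(x,x')=\lim_{L\to\infty}\Sigma^L(x,x')$ exists for all $x,x'\in\mathbb R^d$.*

*(i) With shared weights, $\Sigma^*(x,x')=\sigma_v^2\langle\phi(u(x,T)),\phi(u(x',T))\rangle$.*

*(ii) With independent weights, $h(x,T)=Ux$ and $\Sigma^*(x,x')=\sigma_v^2\langle\phi(u(x,0)),\phi(u(x',0))\rangle$. Thus the network and its kernel are those of the shared case with $T=0$.*

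### 4.2 Gaussian Weights from Samples of the Limit

Let $\xi^{(1)},\xi^{(2)},\dots$ be independent copies of $\xi$. At width $n$, define the linear sampling map

$$Sa=\big(a(\xi^{(1)}),\dots,a(\xi^{(n)})\big)^\top,\qquad a\in\mathcal H.$$

For fixed $a,b\in\mathcal H$, the definition and the law of large numbers give

$$S\phi(a)=\phi(Sa),\qquad \mathbb E\|Sa\|_n^2=\|a\|^2,\qquad \langle Sa,Sb\rangle_n\to\langle a,b\rangle\quad\text{a.s.} \tag{9}$$

The vectors $Se_1,\dots,Se_n$ are almost surely linearly independent. Indeed, their determinant is a polynomial in finitely many independent Gaussians, and it is not the zero polynomial because its mean square is $n!$. Let $q_1,\dots,q_n$ be their Gram–Schmidt orthonormalization with respect to $\langle\cdot,\cdot\rangle_n$. Define $U$ and $W$ by

$$Ux=Su(x,0)\quad(x\in\mathbb R^d),\qquad Wq_k=SAe_k\quad(1\le k\le n). \tag{10}$$

The following two lemmas are proved in Appendices C and D.

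**Lemma 4.2.** *For every $n$, the matrices $U$ and $W$ in (10) are independent and have the laws (2).*

**Lemma 4.3.** *Let $p_n(a)=\mathbb E\|WSa-SAa\|_n$. For every $a\in\mathcal H$, we have $p_n(a)\le5\sigma_w\|a\|$ and $p_n(a)\to0$ as $n\to\infty$.*

### 4.3 Neural ODE $f_\theta$ as Gaussian Process

We can now state Theorem 4.5 of [IDRN], with the sphere enlarged to $\mathbb R^d$. The proof is in Appendix E.

**Theorem 4.4.** *Let $\phi$ be Lipschitz and $T\ge0$, and let the weights be shared or independent. As $n\to\infty$, the outputs $f_{\theta,1},\dots,f_{\theta,n_{out}}$ converge jointly, in finite-dimensional distributions on $\mathbb R^d$, to i.i.d. centered Gaussian processes with covariance $\Sigma^*=\lim_{L\to\infty}\Sigma^L$.*

**Remark 4.5.** The shared-weight network (1) is never discretized, so there is no induction over layers and no exchange of limits. Euler's method appears only in $\mathcal H$, because the statement defines $\Sigma^*$ through it. No covariance of activations is inverted, so repeated inputs and degenerate activations need no separate treatment.

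**Remark 4.6.** The finite-depth limit with shared weights, on which the earlier proofs rely, is here a by-product. Put $W^\ell=W$ in (3), and let $u^\ell$ be the Euler iterates of (8). Then

$$\|h^\ell-Su^\ell\|_n\le(1+\beta\lambda\|W\|)\,\|h^{\ell-1}-Su^{\ell-1}\|_n+\beta\,\|(WS-SA)\phi(u^{\ell-1})\|_n .$$

For fixed $L$, Lemma 4.3 gives $\|h^L-Su^L\|_n\to0$ in probability. The last step of Appendix E then yields the Gaussian limit with kernel $\Sigma^{L+1}$.

### 4.4 Strict Positive Definiteness of $\Sigma^*$

This subsection is not needed for Theorem 4.4. A kernel is *strictly positive definite* if its matrix on every finite set of distinct points is positive definite. Theorem 4.8 of [IDRN] asserts this for $\Sigma^*$ on the unit sphere whenever $\phi$ is Lipschitz and non-polynomial. A further hypothesis is necessary: for $\phi=\tanh$ one has $f_\theta(-x)=-f_\theta(x)$, so the matrix on $\{x,-x\}$ is singular. Appendix F proves the following corrected statement.

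**Theorem 4.7.** *Let $\phi$ be Lipschitz and non-polynomial, and let $T>0$.*

*(i) With shared or independent weights, $[\Sigma^*(x_i,x_j)]_{i,j=1}^N$ is positive definite for any unit vectors with $x_i\ne\pm x_j$ for $i\neq j$.*

*(ii) With shared weights, $\Sigma^*$ is strictly positive definite on the whole unit sphere if and only if $\phi$ is not odd.*

## 5 CONCLUSION

The NNGP correspondence for Neural ODEs follows from the relation $WS\approx SA$ and Gronwall's inequality. The ordering (6) makes $W$ exactly Gaussian, and the law of large numbers gives the relation on a basis. The density argument gives no rate in $n$, and it gives convergence of the empirical kernel in probability rather than almost surely. The theorem needs neither refinement.

## REFERENCES

[IDRN] Infinitely deep residual networks: Unveiling wide Neural ODEs as Gaussian processes. Manuscript.

A. Agazzi, E. Mosig García, and D. Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290, 2026.

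F. Altrock and S. Dereich. Maximal-update limits of neural networks: Operator representations, sample path regularity and uniform coupling bounds. arXiv:2612.28452, 2026.

M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 57, 2011.

G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. *Probab. Theory Relat. Fields*, 102, 1995.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.*, 325, 2014.

L.-P. Chaintron, L. Chizat, and J. Maass. Infinite ResNets are Gaussian Mean ODEs. arXiv:2610.41514, 2026.

R. T. Q. Chen, Y. Rubanova, J. Bettencourt, and D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.

L. Chizat, M. Colombo, X. Fernández-Real, and A. Figalli. Infinite-width limit of deep linear neural networks. *Commun. Pure Appl. Math.*, 77, 2024.

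A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

T. Gao, S. Sun, H. Liu, and H. Gao. Global convergence in Neural ODEs: Impact of activation functions. *ICLR*, 2025. arXiv:2509.22436.

C. Jones and L. Pesenti. Fourier analysis of iterative algorithms. *ICALP*, 2025.

J. Lee, Y. Bahri, R. Novak, S. S. Schoenholz, J. Pennington, and J. Sohl-Dickstein. Deep neural networks as Gaussian processes. *ICLR*, 2018.

Y. M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inf. Theory*, 67, 2021.

R. M. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

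G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

H. Sompolinsky, A. Crisanti, and H. J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 61, 1988.

A.-S. Sznitman. Topics in propagation of chaos. In *École d'Été de Probabilités de Saint-Flour XIX*. Springer, 1991.

G. Yang. Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. *NeurIPS*, 2019.

## A USEFUL MATHEMATICAL RESULTS

**Theorem A.1** (Picard–Lindelöf). *If $F$ is a globally Lipschitz map of a Banach space to itself, then $\dot y=F(y)$ has a unique global $C^1$ solution for each initial value.*

**Lemma A.2** (Gronwall). *If $y$ is continuous, $c\ge0$, and $y(t)\le b+c\int_0^ty(s)\,ds$ on $[0,T]$, then $y(t)\le be^{ct}$ on $[0,T]$.*

**Theorem A.3** (Davidson & Szarek, 2001, Theorem II.13). *An $n\times n$ matrix $G$ with i.i.d. standard Gaussian entries satisfies $\mathbb P(\|G\|>2\sqrt n+s)\le e^{-s^2/2}$ for $s\ge0$.*

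Integrating this tail gives $(\mathbb E\|G\|^2)^{1/2}\le2\sqrt n+\sqrt2$. Hence, under (2),

$$(\mathbb E\|W\|^2)^{1/2}\le4\sigma_w. \tag{11}$$

## B PROOF OF PROPOSITION 4.1

### B.1 Shared Weights

Apply Euler's method to (8):

$$u^0(x)=z^0(x)=u(x,0),\qquad z^\ell(x)=A\phi(u^{\ell-1}(x)),\qquad u^\ell(x)=u^{\ell-1}(x)+\beta z^\ell(x).$$

By (7), these variables are centered and jointly Gaussian, $z^0$ is independent of the other $z^\ell$, and (4) holds. They may therefore be used in (5).

Fix $x$, and put $c=\sigma_w\lambda$, $M=\max_{t\le T}\|\dot u(x,t)\|$, and $\varepsilon_\ell=\|u^\ell(x)-u(x,\ell\beta)\|$. Over one step, $\dot u=A\phi(u)$ changes by at most $cM\beta$, so

$$\varepsilon_\ell\le(1+c\beta)\varepsilon_{\ell-1}+cM\beta^2,\qquad \varepsilon_0=0.$$

Thus $\varepsilon_L\le cMTe^{cT}\beta\to0$. It follows that $\phi(u^L(x))\to\phi(u(x,T))$ in $\mathcal H$, which proves (i).

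### B.2 Independent Weights

Fix $x$ and let $m_\ell=\mathbb E\|h^\ell-h^0\|_n^2$. The matrix $W^\ell$ is centered and independent of $(h^0,h^{\ell-1})$, so

$$m_\ell=m_{\ell-1}+\beta^2\sigma_w^2\,\mathbb E\|\phi(h^{\ell-1})\|_n^2\le m_{\ell-1}+C\beta^2(1+m_{\ell-1}),$$

where $C=2\sigma_w^2\max\{\mathbb E\,\phi(z^0(x))^2,\lambda^2\}$. Hence $1+m_L\le(1+C\beta^2)^L\le e^{CT^2/L}$, and $h^L\to Ux$ in mean square.

By (4), the same computation applies to $\mathbb E(u^\ell-u^0)^2$. Therefore $\mathbb E(u^L-u^0)^2\to0$, and (5) gives (ii). ∎

## C PROOF OF LEMMA 4.2

Let $\mathcal F_k$ be generated by the $\xi_j^{(i)}$ with $j\le k$ and $i\le n$. The rows of $U$ are $\sigma_u\xi_0^{(i)\top}/\sqrt d$, so $U$ is $\mathcal F_0$-measurable and has the required law.

The vector $g_k=S\xi_k$ is standard Gaussian and independent of $\mathcal F_{k-1}$. By (6), $q_k$ is $\mathcal F_{k-1}$-measurable. Since the $q_k/\sqrt n$ form a Euclidean orthonormal basis, (10) says that $W=\frac{\sigma_w}{n}\sum_{k=1}^ng_kq_k^\top$.

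Fix $B\in\mathbb R^{n\times n}$ and put $b_k=\sigma_wBq_k/n$. Then

$$\operatorname{tr}(B^\top W)=\sum_{k=1}^nb_k^\top g_k,\qquad \sum_{k=1}^n|b_k|^2=\frac{\sigma_w^2}{n}\|B\|_F^2 .$$

The variables $Y_k=\exp(\mathrm i\,b_k^\top g_k+|b_k|^2/2)$ are bounded and $\mathcal F_k$-measurable, and $\mathbb E[Y_k\mid\mathcal F_{k-1}]=1$. Hence $\mathbb E[Y_1\cdots Y_n\mid\mathcal F_0]=1$, that is,

$$\mathbb E\big[e^{\mathrm i\operatorname{tr}(B^\top W)}\mid\mathcal F_0\big]=\exp\Big(-\frac{\sigma_w^2}{2n}\|B\|_F^2\Big).$$

So $W$ has i.i.d. $\mathcal N(0,\sigma_w^2/n)$ entries and is independent of $U$. ∎

## D PROOF OF LEMMA 4.3

By Cauchy–Schwarz, (7), (9) and (11),

$$p_n(a)\le(\mathbb E\|W\|^2)^{1/2}\|a\|+\|Aa\|\le5\sigma_w\|a\|.$$

The $p_n$ are thus uniformly bounded seminorms, so $\{a:p_n(a)\to0\}$ is a closed subspace of $\mathcal H$. It suffices to show that it contains each $e_k$.

For $n\ge k$, (10) gives $WSe_k-SAe_k=W(Se_k-q_k)$. Since $\mathbb E\|Se_k\|_n^2=1$ and $\|q_k\|_n=1$,

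$$p_n(e_k)^2\le16\sigma_w^2\,\mathbb E\|Se_k-q_k\|_n^2=32\sigma_w^2\big(1-\mathbb E\langle Se_k,q_k\rangle_n\big).$$

Gram–Schmidt gives $\langle Se_k,q_k\rangle_n=\sqrt{D_k/D_{k-1}}\ge0$, where $D_k=\det[\langle Se_i,Se_j\rangle_n]_{i,j\le k}$ and $D_0=1$. By (9), for fixed $k$ both determinants tend to $1$ almost surely. Fatou's lemma yields $\liminf_n\mathbb E\langle Se_k,q_k\rangle_n\ge1$, so $p_n(e_k)\to0$. ∎

## E PROOF OF THEOREM 4.4

By Proposition 4.1(ii), it suffices to treat shared weights. By Lemma 4.2, we may take $U$ and $W$ from (10), with $V$ independent of all the $\xi^{(i)}$.

**Hidden state.** Fix $x$ and omit it from the notation. Choose a jointly measurable version of the continuous curve $t\mapsto A\phi(u(t))$ in $\mathcal H$. By Fubini's theorem, $u(0)$ plus its pathwise integral is a version of $u(t)$ with continuous paths, and we sample this version. Put $r(s)=(WS-SA)\phi(u(s))$. By (8), (9) and (10),

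$$Su(t)=Ux+\int_0^tSA\phi(u(s))\,ds=Ux+\int_0^t\big[W\phi(Su(s))-r(s)\big]\,ds .$$

Subtracting this from the integral form of (1) gives

$$\|h(t)-Su(t)\|_n\le\int_0^T\|r(s)\|_n\,ds+\lambda\|W\|\int_0^t\|h(s)-Su(s)\|_n\,ds .$$

By Gronwall's inequality,

$$\|h(T)-Su(T)\|_n\le e^{\lambda T\|W\|}\int_0^T\|r(s)\|_n\,ds. \tag{12}$$

The exponential is bounded in probability by (11). The integral has expectation $\int_0^Tp_n(\phi(u(s)))\,ds$, which tends to $0$ by Lemma 4.3 and dominated convergence. So the left side of (12) tends to $0$ in probability.

**Output.** Since $\phi$ is Lipschitz, $\|\phi(h(x,T))-S\phi(u(x,T))\|_n\to0$ in probability for every $x$. By (9), Cauchy–Schwarz and Proposition 4.1(i),

$$\hat\Sigma_n(x,x'):=\sigma_v^2\langle\phi(h(x,T)),\phi(h(x',T))\rangle_n\longrightarrow\Sigma^*(x,x')\quad\text{in probability}.$$

Fix inputs $x_1,\dots,x_N$, and let $\hat K_n$ and $K$ be the matrices of $\hat\Sigma_n$ and $\Sigma^*$ on them. Given $U$ and $W$, the vectors $F_k=(f_{\theta,k}(x_j))_{j\le N}$, $k\le n_{out}$, are i.i.d. $\mathcal N(0,\hat K_n)$. For any $c_1,\dots,c_{n_{out}}\in\mathbb R^N$, bounded convergence gives

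$$\mathbb E\exp\Big(\mathrm i\sum_kc_k^\top F_k\Big)=\mathbb E\exp\Big(-\frac12\sum_kc_k^\top\hat K_nc_k\Big)\longrightarrow\exp\Big(-\frac12\sum_kc_k^\top Kc_k\Big).$$

The limit is the characteristic function of $n_{out}$ independent $\mathcal N(0,K)$ vectors. ∎

## F PROOF OF THEOREM 4.7

Write

$$u(x,t)=u(x,0)+v(x,t),\qquad v(x,t)=A\int_0^t\phi(u(x,s))\,ds.$$

The process $v$ is centered Gaussian and independent of $\xi_0$. For a single input, the recursion (4) depends on $x$ only through $|x|$. By Appendix B.1 applied on $[0,t]$, the variance $\gamma(t)$ of $v(x,t)$ is therefore the same for all unit vectors $x$. It is continuous in $t$.

### F.1 Inputs without Antipodal Pairs

Here we also allow $T=0$, which covers independent weights. The variables $u(x_i,T)$ have the common variance $\tau^2=\sigma_u^2/d+\gamma(T)>0$. Let $\rho_{ij}$ be their correlations. If $\rho_{ij}=\pm1$, then $u(x_i,T)=\pm u(x_j,T)$, and conditioning on $\xi_0$ gives $x_i=\pm x_j$ with the same sign. Under the hypothesis of (i), it follows that $|\rho_{ij}|<1$ for $i\ne j$.

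We now use the standard Hermite argument (Daniely et al., 2016). The normalized Hermite polynomials satisfy $\mathbb E\,H_m(X)H_{m'}(Y)=\delta_{mm'}\rho^m$ for jointly Gaussian standard variables with correlation $\rho$. Expanding $\phi(\tau\,\cdot)=\sum_m\alpha_mH_m$ gives

$$[\Sigma^*(x_i,x_j)]_{i,j}=\sigma_v^2\sum_{m\ge0}\alpha_m^2\,[\rho_{ij}^m]_{i,j}.$$

Each matrix $[\rho_{ij}^m]$ is positive semidefinite by the Schur product theorem, and these matrices tend to the identity as $m\to\infty$. Infinitely many $\alpha_m$ are nonzero because $\phi$ is not a polynomial. The sum is therefore positive definite, which proves (i).

### F.2 Antipodal Pairs with Shared Weights

If $\phi$ is odd, uniqueness in (8) gives $u(-x,t)=-u(x,t)$, so the kernel matrix on $\{x,-x\}$ is singular.

Conversely, suppose the kernel matrix on some distinct unit vectors is singular. By F.1, some off-diagonal correlation equals $-1$, and $u(-x,T)=-u(x,T)$ for some unit vector $x$. Since $A$ is injective,

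$$\int_0^T\big[\phi(u(x,t))+\phi(u(-x,t))\big]\,dt=0. \tag{13}$$

Let $\psi(y)=\phi(y)+\phi(-y)$, and let $\mu$ be the symmetric probability measure $T^{-1}\int_0^T\mathcal N(0,\gamma(t))\,dt$. Conditioning (13) on $\xi_0$ gives $(\psi*\mu)(u(x,0))=0$ almost surely. The function $\psi*\mu$ is continuous and $u(x,0)$ has full support, so $\psi*\mu=0$ everywhere.

The Fourier transform $\hat\mu(\omega)=T^{-1}\int_0^Te^{-\gamma(t)\omega^2/2}\,dt$ is smooth and strictly positive. Given $\chi\in C_c^\infty(\mathbb R)$, let $g$ be the Schwartz function with $\hat g=\chi/\hat\mu$. Then $g*\mu$ is the inverse Fourier transform $\check\chi$. Since $\psi$ grows at most linearly, Fubini's theorem gives

$$0=\int(\psi*\mu)\,g=\int\psi\,(g*\mu)=\int\psi\,\check\chi .$$

The functions $\check\chi$ are dense in the Schwartz space, so $\psi=0$. Hence $\phi$ is odd, which proves (ii). ∎
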